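# Level Conditional Gradient Sliding: Optimal Oracle Trade-offs under Unknown Smoothness and Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex function over a compact convex set using a first-order oracle and a linear minimization oracle (LMO). Adaptive conditional gradient sliding (Takahashi, 2026) accelerates without projections or line search, but its linear rate needs strong convexity and the smoothness and strong convexity constants as inputs. We introduce *level conditional gradient sliding* (LCGS), which uses no constant of the objective. For every prescribed number of LMO calls per gradient, LCGS attains the optimal complexity under unknown Hölder smoothness and unknown Hölderian growth, with no logarithmic overhead. We also prove that the ratio of the two oracles cannot be chosen automatically without loss. If a deterministic method does not know the strong convexity constant and uses $O(1/\epsilon)$ LMO calls at every accuracy $\epsilon$, then it needs $\Omega(\log^2(1/\epsilon))$ gradients on well-conditioned quadratics. For sharp nonsmooth objectives, the loss is exponential.

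## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in P} f(x),\tag{1}$$
with $f:\mathbb R^n\to\mathbb R$ convex and $P$ compact and convex, of diameter at most a known $D>0$. A first-order oracle (FOO) returns $f(x)$ and a subgradient $\nabla f(x)$ at any $x\in\mathbb R^n$. The set is accessed through $\mathrm{LMO}(w)\in\arg\min_{v\in P}\langle w,v\rangle$. The prices of these two operations can be very different, so we count them separately.

**Related work:** For $L$-smooth $f$, the method of Frank and Wolfe (1956) uses $O(LD^2/\epsilon)$ calls to each oracle, and this LMO count is optimal (Jaggi, 2013; Lan, 2013). Conditional gradient sliding (Lan and Zhou, 2016) lowers the FOO count to the accelerated one.

Takahashi (2026) combined sliding with the stepsizes of Li and Lan (2025). The resulting method, AdCGS, converges at rate $O(1/k^2)$ under local smoothness. If $f$ is also locally $\mu$-strongly convex, its restarted version reaches every accuracy $\epsilon$ with
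$$O\Big(\sqrt{L/\mu}\,\log\frac{\phi_0}{\epsilon}\Big)\ \text{FOO calls and}\ \ O\Big(\frac{LD^2}{\epsilon}+\sqrt{L/\mu}\,\log\frac{\phi_0}{\epsilon}\Big)\ \text{LMO calls}.\tag{2}$$
Here $L$, $\mu$, and the initial gap bound $\phi_0$ are inputs.

For $\nu$-Hölder gradients, Ouyang and Squires (2023) obtained $O(\epsilon^{-2/(1+3\nu)})$ FOO calls and $O(\epsilon^{-4/(1+3\nu)})$ LMO calls by line search. With gradients taken outside $P$, the optimal LMO count $O(\epsilon^{-2/(1+\nu)})$ was reached for $\nu=0$ by Thekumparampil et al. (2020) and Asgari and Neely (2022), and for all $\nu$ by Zhao (2026a). Zhao (2026b) attained both optimal counts with one method, given the Hölder exponent and constant.

When projections are available, growth conditions can be exploited by restarts (Nemirovskii and Nesterov, 1985; Roulet and d'Aspremont, 2020; Renegar and Grimmer, 2022; Wu and Grimmer, 2026). Jiang, Tang, and Zhang (2026) adapt optimally to unknown smoothness and unknown growth of order at least two. Their bundle-level method projects onto intersections of $P$ with halfspaces.

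**Limitations of Existing Methods:** Takahashi (2026) leaves the case of unknown $\mu$ open. The bounds of Ouyang and Squires and of Zhao do not exploit growth, and the parameter-free variants of Zhao (2026a) lose a logarithmic factor. The subproblems of Jiang, Tang, and Zhang are at least as hard as projection onto $P$. We therefore ask:

> *Can a projection-free method adapt to both smoothness and growth and remain optimal in both oracles?*

**Contributions:** The answer is yes for every prescribed ratio of the two oracles. It is no if the method must find the right ratio by itself at every accuracy.

- **Method:** LCGS takes a starting point, $D$, and the number $m$ of LMO calls per gradient. It has no line search, stores a constant number of vectors, and needs no target accuracy when $\nu>0$.
- **Key technical mechanism:** Each LMO answer is used as a cut in an accelerated level method. The error then splits into a term governed by the FOO count and a term governed by the LMO count, so no inner tolerance is needed.
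- **Theory and convergence rates:** Let $K_\epsilon$ and $\mathcal N(\epsilon)$ be the optimal FOO and LMO complexities. LCGS uses $O(K_\epsilon+\mathcal N(\epsilon)/m)$ FOO calls and $O(mK_\epsilon+\mathcal N(\epsilon))$ LMO calls, for all $m\ge1$, all $\nu\in[0,1]$, and all growth orders $r\ge1+\nu$ (Theorem 6). To our knowledge, for $\nu<1$ these joint bounds under growth are new even with known constants.
- **Lower bounds:** Growth does not reduce the LMO complexity (Proposition 8). Without $\mu$, no deterministic method satisfies (2) at every accuracy (Theorem 9).

**Notation:** Norms are Euclidean. Let $X^*$ be the solution set, $f^*$ the optimal value, and $h(x):=f(x)-f^*$. Put $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ and $P_D:=\{x:\operatorname{dist}(x,P)\le D\}$. Throughout, $\nu\in[0,1]$ and $M>0$ are any numbers with
$$\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\nu\qquad(x\ne y\in P_D).\tag{3}$$
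Integration gives $D_f(x,y)\le\frac{M}{1+\nu}\|x-y\|^{1+\nu}$ on $P_D$. Every convex $f$ satisfies (3) with $\nu=0$, and every locally smooth $f$ satisfies it with $\nu=1$. We write
$$\mathcal N(\delta):=\big(MD^{1+\nu}/\delta\big)^{2/(1+\nu)}.$$

## 2 Level Conditional Gradient Sliding

**Projection-free level framework:** Given the best feasible point $x$ and a trial decrease $\Delta$, the procedure Slide aims at the level $\ell=f(x)-\Delta$. It builds one sequence that may leave $P$, and a feasible average of LMO answers. The vector $q$ accumulates their difference.

The outer loop follows accelerated level methods (Lan, 2015; Chen et al., 2019). Steering the LMO by an accumulated difference is due to Asgari and Neely (2022). Centering at $\nabla f(x)$ appears in Zhao (2026b).

**Parameter-free framework:** The main loop doubles the gradient budget $k$. For each budget, it raises $\Delta$ until the decrease appears unattainable, and then lowers $\Delta$ until it appears attainable again.

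**Algorithm 1 (LCGS).** *Input:* $x_0\in P$; $D$; nondecreasing positive integers $\{m_k\}$; a floor $\epsilon_0\ge0$, which may be zero.

1. Set $x=\mathrm{LMO}(\nabla f(x_0))$ and $\Delta=\Delta_0=D_f(x,x_0)$. Stop if $\Delta_0=0$.
2. For $k=1,2,4,\dots$, run *round* $k$:
   - *Ascent.* While $\Delta<\Delta_0$ and Probe$(\Delta,k)$ is true, double $\Delta$.
   - *Descent.* While $\Delta\ge\epsilon_0$: halve $\Delta$, and end the round if Probe$(\Delta,k)$ is true.

*Output at any time:* $x$.

**Procedure Probe$(\Delta,k)$.** Call Slide$(\Delta,k)$ up to five times. Return false at the first rejection, and true after five acceptances.

**Procedure Slide$(\Delta,k)$.**

1. Set $m=m_k$, $\ell=f(x)-\Delta$, $\gamma=km\Delta/(32D^2)$, and $(c,\rho)=(x,D)$. Set $y_0=z_0=c$, $q=0$, and $\Gamma=0$.
2. For $i=1,\dots,k$, with $\alpha_i=\frac2{i+1}$ and $\lambda_i=\frac{2i}{mk(k+1)}$:
   - Set $u_i=(1-\alpha_i)y_{i-1}+\alpha_iz_{i-1}$ and $a_i(z)=f(u_i)+\langle\nabla f(u_i),z-u_i\rangle$.
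   - For $j=1,\dots,m$:
     - Set $w=\nabla f(x)+\gamma q$, $v_{ij}=\mathrm{LMO}(w)$, and $b_{ij}(z)=\langle w,v_{ij}-z\rangle$.
     - Let $C_{ij}=\{z\in\mathbb R^n: a_i(z)+b_{ij}(z)\le\ell,\ \langle z_{i-1}-c,z-z_{i-1}\rangle\ge0\}$.
     - If $C_{ij}=\emptyset$ or $\operatorname{dist}(c,C_{ij})>\rho$, **reject**. Otherwise let $z_{ij}$ be the point of $C_{ij}$ nearest to $c$.
     - Add $\lambda_i(v_{ij}-z_{ij})$ to $q$, and add $\lambda_ib_{ij}(z_{ij})$ to $\Gamma$.
   - Set $z_i=\frac1m\sum_jz_{ij}$ and $y_i=(1-\alpha_i)y_{i-1}+\alpha_iz_i$.
3. If $f(y_k)+\Gamma>\ell+\Delta/4$, **reject**.
4. Set $p=y_k+q$, replace $x$ by $p$ if $f(p)<f(x)$, and **accept**.

Each $C_{ij}$ is an intersection of two halfspaces, so $z_{ij}$ costs $O(n)$ arithmetic operations. The weights satisfy $\sum_{i,j}\lambda_i=1$ and $y_k=\sum_{i,j}\lambda_iz_{ij}$. Hence $p=\sum_{i,j}\lambda_iv_{ij}\in P$.

At initialization, $f^*\ge f(x_0)+\langle\nabla f(x_0),x-x_0\rangle$. Since $f(x)$ never increases, we always have
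$$h(x)\le\Delta_0\le MD^{1+\nu}.\tag{4}$$

## 3 Convergence Analysis for General Convex Objectives

We begin with a single call of Slide. Complete proofs of all results are in Appendix A.

**Proposition 1.** *Run Slide with any $c\in P$ and $\rho\le D$, and let $S=\{z\in P:f(z)\le\ell\}$. If $S\neq\emptyset$ and $\operatorname{dist}(c,S)\le\rho$, then Step 2 is completed and $\|z_k-c\|\le\operatorname{dist}(c,S)$. Whenever Step 2 is completed, $y_k$ and $p=y_k+q$ satisfy*
$$f(y_k)+\Gamma\le\ell+\frac{2M\|z_k-c\|^{1+\nu}}{k^{(1+3\nu)/2}},\tag{5}$$
$$f(p)\le f(y_k)+\Gamma+\frac\Delta8+\frac{16D^2\|\nabla f(p)-\nabla f(x)\|^2}{km\Delta},\tag{6}$$
*where $x$ is the point held at the start of the call.*

*Sketch of Proof.* The sets $C_{ij}$ contain $S$, and averaging the $z_{ij}$ preserves the distance inequalities of a level method. This gives (5) for every $m$. Inequality (6) follows by tracking $\langle\nabla f(x),q\rangle+\frac\gamma2\|q\|^2$ over all $km$ LMO calls. ∎

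The following notion is used only in the analysis. A nonincreasing function $\tau:(0,\infty)\to[1,\infty)$ is *admissible* if
$$8M\operatorname{dist}(x,X^*)^{1+\nu}\le h(x)\,\tau(h(x))^{(1+3\nu)/2}\quad\text{for all }x\in P\setminus X^*,\tag{7}$$
$$km_k\ge2304\,\mathcal N(\delta)\quad\text{whenever }k\ge\tau(\delta).\tag{8}$$

**Lemma 2.** *Let $\tau$ be admissible. Let $h^-$ and $h^+$ be the values of $h(x)$ before and after Probe$(\Delta,k)$.*

*(i) If the probe is false, then $h^+<\Delta$ or $k<\tau(h^+)(\Delta/h^+)^{2\nu/(1+3\nu)}$.*

*(ii) If $h^-\le2\Delta$ and $k\ge\tau(\Delta)$, then the probe is false.*

These two properties determine the cost of the whole method, including all rejected calls.

**Theorem 3.** *Let $\tau$ be admissible, $0<\epsilon<\Delta_0$, and $\epsilon\ge\epsilon_0$. Suppose that $\nu>0$ or $\epsilon_0>0$, and define*
$$\omega:=\min\Big\{\frac{1+3\nu}{2\nu},\ \log_2\frac{\epsilon}{\epsilon_0}\Big\},\qquad J_\epsilon:=\Big\lfloor\log_2\frac{\Delta_0}{\epsilon}\Big\rfloor,$$
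$$\mathcal T:=\sum_{j=0}^{J_\epsilon}\tau(2^{j-1}\epsilon)+2(1+\omega)\,\tau(\epsilon/2).$$
*Let $\bar k$ be the least power of two with $\bar k\ge\tau(\epsilon/2)$. Then LCGS reaches $h(x)\le\epsilon$ within $2+120\,\mathcal T$ FOO calls and $1+40\,m_{\bar k}\mathcal T$ LMO calls.*

In the upper bounds below, $\epsilon$ is as in Theorem 3, and $O(\cdot)$ hides an absolute constant times $1+\omega$. For $\nu=1$ we have $\omega\le2$ without a floor. Choosing $\epsilon_0=\epsilon$ gives $\omega=0$ for every $\nu$.

A growing schedule $\{m_k\}$ recovers the bounds of Zhao (2026b) without knowledge of $M$.

**Corollary 4.** *With $m_k=\lceil k^{2\nu/(1+\nu)}\rceil$, LCGS uses $O\big((MD^{1+\nu}/\epsilon)^{2/(1+3\nu)}\big)$ FOO calls and $O(\mathcal N(\epsilon))$ LMO calls.*

The tolerances of AdCGS use a bound $D_0$ on the initial distance to a solution. LCGS can also use such a bound, and it then certifies its accuracy.

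**Corollary 5.** *Let $\operatorname{dist}(x_0,X^*)\le D_0\le D$. In Slide, take $(c,\rho)=(x_0,D_0)$ and omit Step 3. Let $m_k\equiv m$ and $\epsilon_0=0$. Then every false probe proves $h(x)<\Delta$. For all $\nu\in[0,1]$ and $0<\epsilon<\Delta_0$, accuracy $\epsilon$ is reached within*
$$O\Big(\big(MD_0^{1+\nu}/\epsilon\big)^{2/(1+3\nu)}+\log(2\Delta_0/\epsilon)+\mathcal N(\epsilon)/m\Big)$$
*FOO calls and $m$ times as many LMO calls, with an absolute constant.*

## 4 Faster Rates under Unknown Growth

We now suppose that, for some $\mu\ge0$ and $r\ge1+\nu$,
$$h(x)\ge\mu\operatorname{dist}(x,X^*)^r\qquad(x\in P).\tag{9}$$
The minimizer need not be unique, and $\mu=0$ imposes no condition. Algorithm 1 is unchanged. Let $R(\delta):=\min\{D,(\delta/\mu)^{1/r}\}$, with $R\equiv D$ if $\mu=0$, and define
$$\mathcal K(\delta):=\Big(\frac{MR(\delta)^{1+\nu}}{\delta}\Big)^{2/(1+3\nu)},\qquad K_\epsilon:=\sum_{j=0}^{J_\epsilon}\big(1+\mathcal K(2^j\epsilon)\big).$$

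**Theorem 6 (main result).** *Suppose that (3) and (9) hold, and let $m_k\equiv m$ be any positive integer. Without knowing $\nu$, $M$, $r$, or $\mu$, LCGS reaches $h(x)\le\epsilon$ within*
$$O\big(K_\epsilon+\mathcal N(\epsilon)/m\big)\ \text{FOO calls and}\ \ O\big(mK_\epsilon+\mathcal N(\epsilon)\big)\ \text{LMO calls}.$$
*Moreover, $K_\epsilon=O(\mathcal N(\epsilon))$, and*
$$K_\epsilon=\begin{cases}
O\Big(\big(MD^{1+\nu}/\epsilon\big)^{\frac2{1+3\nu}}\Big),&\text{always},\\[4pt]
O\Big(\frac{r}{r-1-\nu}\big(M\mu^{-\frac{1+\nu}r}\epsilon^{-\frac{r-1-\nu}{r}}\big)^{\frac2{1+3\nu}}+\log\frac{2\Delta_0}\epsilon\Big),&\mu>0,\ r>1+\nu,\\[4pt]
O\Big(\big(1+(M/\mu)^{\frac2{1+3\nu}}\big)\log\frac{2\Delta_0}\epsilon\Big),&\mu>0,\ r=1+\nu.
\end{cases}\tag{10}$$

For fixed $(\nu,r)$ and small $\epsilon$, the expressions in (10) are the classical optimal FOO complexities in high dimension for methods that know all constants (Nemirovskii and Nesterov, 1985; see also Roulet and d'Aspremont, 2020). We use this fact only to call the bounds optimal. Proposition 8 shows that $\mathcal N(\epsilon)$ is optimal as well. There are two natural choices of $m$.

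**(i) From the oracle prices:** Suppose that one FOO call costs as much as $\pi$ LMO calls. Then $m=\lceil\pi\rceil$ gives total cost $O(\pi K_\epsilon+\mathcal N(\epsilon))$. This is the optimal order even for methods that know all constants, and the choice uses no information on $f$.

**(ii) From the two budgets:** Taking $m=\lceil\mathcal N(\epsilon)/K_\epsilon\rceil$ gives $O(K_\epsilon)$ FOO calls and $O(\mathcal N(\epsilon))$ LMO calls at once. For $\nu=1$ and $r=2$, these are the counts in (2) with $\phi_0=\Delta_0$.

The next corollary covers the locally smooth and locally strongly convex setting of AdCGS.

**Corollary 7.** *Let $f$ be $L$-smooth on $P_D$, and let $h(x)\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ on $P$ with $\mu>0$. Take $m_k\equiv m$ and $\epsilon_0=0$. There is an absolute constant $C$ such that, after any number $t\ge2$ of FOO calls and at most $mt$ LMO calls,*
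$$h(x)\le2\Delta_0\exp\Big(-\frac{t}{C(1+\sqrt{L/\mu})}\Big)+\frac{CLD^2}{mt}.$$

## 5 Lower Bounds

In this section, a *method* is any deterministic rule that selects each oracle call from the earlier answers and holds a candidate solution at all times. It may query anywhere in $\mathbb R^n$, and the dimension may be as large as needed. A method that stops is regarded as making further calls without changing its candidate.

Let $\mathsf K(\epsilon)$ and $\mathsf N(\epsilon)$ be the numbers of FOO and LMO calls made when the candidate is first feasible and $\epsilon$-optimal. Both are infinite if this never happens.

The first result adapts the simplex examples of Jaggi (2013), Lan (2013), and Zhao (2026a) so that they satisfy (9).

**Proposition 8.** *Let $8\mu D^{r-1-\nu}\le M$, and let $K,N$ be positive integers. For every method, even one that knows all constants, there is an instance satisfying (3) and (9) with the following property. Every feasible candidate obtained within $K$ FOO calls and $N$ LMO calls has*
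$$h\ge\frac{MD^{1+\nu}}{100\,(N+1)^{(1+\nu)/2}}.$$

We next ask whether a method can balance the two oracles by itself. Call an instance *normalized* if $f$ is a $1$-smooth, strongly convex quadratic, $\operatorname{diam}P\le5$, and $h(x_0)\le1$. The method may know these bounds, but it is not given the strong convexity constant $\mu$.

**Theorem 9.** *Let $B,J,T$ be positive integers and $\epsilon_1=1/\big(160\cdot4^T(41B)^J\big)$. Suppose that a method satisfies $\mathsf N(\epsilon)\le B/\epsilon$ for all $\epsilon\in[\epsilon_1,\mu]$ on every normalized instance. Then $\mathsf K(\epsilon_1)\ge JT$ on some normalized instance with $\mu\ge1/10$. In particular, $T=\lceil J\log_4(41B)\rceil$ gives*
$$\mathsf K(\epsilon_1)=\Omega\Big(\frac{\log^2(1/\epsilon_1)}{\log(2B)}\Big).$$

On normalized instances, (2) gives $\mathsf N(\epsilon)=O(1/\epsilon)$ for $\epsilon\le\mu$. It also gives $\mathsf K(\epsilon)=O(\log(1/\epsilon))$ for $\mu\ge1/10$. Letting $J\to\infty$ shows that no deterministic procedure for estimating $\mu$ can preserve both bounds of AdCGS at every accuracy.

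Under sharp growth, the conflict is much stronger.

**Proposition 10.** *For every method and all positive integers $K,N$, there are two instances with $\nu=0$ and $M=D=3$, the first satisfying (9) with $r=1$ and $\mu=1/\sqrt2$, such that at least one of the following holds.*

- *On the first instance, $\mathsf K(\epsilon)\ge K$ for all $\epsilon<1/(5\sqrt{N+1})$.*
- *On the second instance, $\mathsf N(\epsilon)\ge N$ for all $\epsilon<1/\sqrt{K+1}$.*

Thus a method with $\mathsf K(\epsilon)=O(\log(1/\epsilon))$ on sharp problems has worst-case LMO complexity $\exp(\Omega(\epsilon^{-2}))$ on Lipschitz problems, where $O(\epsilon^{-2})$ is attainable.

## 6 Conclusion

LCGS extends projection-free and line-search-free acceleration to unknown Hölder smoothness and unknown growth, and it is optimal for every prescribed ratio of LMO calls to gradients. The lower bounds show that an anytime method cannot choose this ratio by itself and keep both optimal counts.

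**Limitations and future work:** LCGS evaluates $f$ up to distance $D$ outside $P$. The oracle model of AdCGS allows this, but AdCGS itself queries only feasible points. Its convex bound also uses the curvature observed along its own trajectory, which may be smaller than $M$. Theorem 9 and Proposition 10 do not cover randomized methods, or methods judged at one accuracy given in advance. We have not optimized the constants and report no experiments.

## A Proofs of the Results

### A.1 Proof of Proposition 1

Let $s$ be the point of $S$ nearest to $c$. The set $\mathcal B=\{z:\langle z-c,s-z\rangle\ge0\}$ is the ball with diameter $[c,s]$, and it contains $z_0=c$.

Suppose that $z_{i-1}\in\mathcal B$. Since $a_i(s)\le f(s)\le\ell$ and $b_{ij}(s)\le0$, we have $s\in C_{ij}$. Hence no rejection occurs, and the optimality condition for $z_{ij}$ gives $z_{ij}\in\mathcal B$. By convexity, $z_i\in\mathcal B$. Induction proves the first assertion.

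Now suppose only that Step 2 is completed. All of $z_{ij},z_i,y_i,u_i$ lie within distance $\rho$ of $c$, and hence in $P_D$. Averaging the second inequality defining $C_{ij}$ gives $\langle z_{i-1}-c,z_i-z_{i-1}\rangle\ge0$. Therefore
$$\sum_{i=1}^k\|z_i-z_{i-1}\|^2\le\sum_{i=1}^k\big(\|z_i-c\|^2-\|z_{i-1}-c\|^2\big)=\|z_k-c\|^2.\tag{11}$$
Since $y_i-u_i=\alpha_i(z_i-z_{i-1})$ and $a_i\le f$, condition (3) yields
$$f(y_i)\le(1-\alpha_i)f(y_{i-1})+\alpha_ia_i(z_i)+\frac{M\alpha_i^{1+\nu}}{1+\nu}\|z_i-z_{i-1}\|^{1+\nu}.$$
Let $A_i=i(i+1)/2$, so that $A_i(1-\alpha_i)=A_{i-1}$ and $A_i\alpha_i=i$. Because $2^\nu\le1+\nu$, we have $A_i\alpha_i^{1+\nu}/(1+\nu)\le k^{1-\nu}$. Multiplying by $A_i$ and summing gives
$$f(y_k)\le\sum_{i,j}\lambda_ia_i(z_{ij})+\frac{Mk^{1-\nu}}{A_k}\sum_{i=1}^k\|z_i-z_{i-1}\|^{1+\nu}.$$
The first sum is at most $\ell-\Gamma$ by the definition of $C_{ij}$. By Hölder's inequality and (11), the second sum is at most $k^{(1-\nu)/2}\|z_k-c\|^{1+\nu}$. As $A_k\ge k^2/2$, we obtain (5).

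For (6), let $\Psi(q)=\langle\nabla f(x),q\rangle+\frac\gamma2\|q\|^2$, whose gradient is $w$. Each update of $q$ changes $\Psi$ by exactly
$$\lambda_ib_{ij}(z_{ij})+\frac\gamma2\lambda_i^2\|v_{ij}-z_{ij}\|^2.$$
Here $\|v_{ij}-z_{ij}\|\le2D$ and $\sum_{i,j}\lambda_i^2\le\max_i\lambda_i\le2/(km)$. Thus the final $q$ satisfies $\Psi(q)\le\Gamma+4\gamma D^2/(km)=\Gamma+\Delta/8$. Convexity and Young's inequality give
$$f(p)-f(y_k)\le\langle\nabla f(p),q\rangle\le\Psi(q)+\frac{\|\nabla f(p)-\nabla f(x)\|^2}{2\gamma},$$
which proves (6). ∎

### A.2 Proof of Lemma 2

We first show that, if $x,p\in P$ and $h(x),h(p)\le E$ with $E>0$, then
$$D^2\|\nabla f(p)-\nabla f(x)\|^2\le9E^2\mathcal N(E).\tag{12}$$
A similar estimate underlies Lemma 3.2 of Zhao (2026b). For $\nu=0$, (12) follows directly from (3).

For $\nu>0$, fix $x^*\in X^*$ and let $\phi=D_f(\cdot,x^*)\ge0$. Optimality of $x^*$ gives $\phi(p)\le h(p)\le E$. Let $G=\|\nabla\phi(p)\|$ and $t=(G/M)^{1/\nu}\le D$. If $G>0$, the point $p-t\nabla\phi(p)/G$ lies in $P_D$. Bounding $\phi$ there by (3) gives
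$$0\le E-tG+\frac{Mt^{1+\nu}}{1+\nu}=E-\frac{\nu}{1+\nu}tG.$$
Hence $G\le\xi^{1/\xi}M^{1/(1+\nu)}E^{\nu/(1+\nu)}$ with $\xi=1+1/\nu$, and $\xi^{1/\xi}\le e^{1/e}<3/2$. The same bound holds at $x$, and the triangle inequality proves (12).

*(i)* The rejected call leaves $x$ unchanged, so $h(x)=h^+$. Suppose that $h^+\ge\Delta$, and let $x^*$ be the solution nearest to $x$. By convexity, $x+(\Delta/h^+)(x^*-x)\in S$. This scaling is also used by Jiang, Tang, and Zhang (2026, Lemma 2.2). By Proposition 1 and (7), Step 2 is completed and
$$f(y_k)+\Gamma-\ell\le\frac\Delta4\Big(\frac{\Delta}{h^+}\Big)^{\nu}\Big(\frac{\tau(h^+)}k\Big)^{(1+3\nu)/2}.$$
Rejection in Step 3 forces the right-hand side to exceed $\Delta/4$, which is the claim.

*(ii)* Consider an accepted call starting at $x$ with $h(x)\le2\Delta$, and put $E=\max\{h(p),2\Delta\}$. The function $\delta\mapsto\delta\mathcal N(\delta)$ is nonincreasing, so $E\mathcal N(E)\le\Delta\mathcal N(\Delta)$. Step 3, (6), (12), and (8) give
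$$h(p)\le h(x)-\frac58\Delta+\frac{144\,E\,\mathcal N(\Delta)}{km}\le h(x)-\frac58\Delta+\frac E{16}.$$
If $h(p)>2\Delta$, this yields $\frac{15}{16}h(p)\le\frac{11}8\Delta$, a contradiction. Thus $E=2\Delta$ and $h(p)\le h(x)-\Delta/2$. Five acceptances would make $h(x)$ negative. ∎

### A.3 Proof of Theorem 3

Call a probe *counted* if it begins with $h(x)>\epsilon$, and give it weight $k$. All values of $\Delta$ lie on the grid $\{2^{-j}\Delta_0:j\ge0\}$. Each value is probed at most twice per round.

*Step 1: an upper bound on $\Delta$.* Let $\delta\ge\epsilon/2$. We claim that any round with $k\ge\tau(\delta)$ reaches a state with
$$\Delta<2\delta\quad\text{and}\quad h(x)<2\delta,\tag{13}$$
and that (13) holds from then on.

By Lemma 2(i) and monotonicity of $\tau$, a false probe in this round leaves $h(x)\le\max\{\Delta,\delta\}$. The ascent ends with a false probe or with $\Delta=\Delta_0$. By (4), this inequality therefore holds when the descent starts.

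As long as $\Delta\ge2\delta\ge\epsilon_0$, the descent halves $\Delta$. The new value satisfies $\Delta\ge\delta$ and $h(x)\le2\Delta$. By Lemma 2(ii), the probe is false, so the round continues with $h(x)\le\max\{\Delta,\delta\}$. Thus (13) is reached.

Afterwards, $h(x)$ does not increase. Doubling some $\Delta\in[\delta,2\delta)$ would require a true probe, which Lemma 2(ii) excludes. This proves the claim. Taking $\delta=\epsilon/2$ shows that no probe after round $\bar k$ is counted.

*Step 2: a lower bound on $\Delta$.* We claim that every counted probe in round $k=2^{-i}\bar k$ has
$$\Delta\ge\epsilon\,2^{-1-\omega(i+1)}.\tag{14}$$
If $\omega=\log_2(\epsilon/\epsilon_0)$, this follows because $\Delta\ge\epsilon_0/2$ at all times.

Otherwise $\omega=(1+3\nu)/(2\nu)$. Consider a false probe in this round that ends with $h(x)>\epsilon$. Since $\tau(h(x))\le\bar k$, Lemma 2(i) gives $\Delta>\epsilon2^{-\omega i}$. The descent starts from, and halves, only values that equal $\Delta_0$ or were just probed with result false. Hence all its values exceed $\epsilon2^{-1-\omega i}$ while $h(x)>\epsilon$. The ascent starts from the last value of the preceding descent, or from $\Delta_0$, and only increases $\Delta$. This proves (14).

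In particular, there are finitely many counted probes, so accuracy $\epsilon$ is reached.

*Step 3: summation.* For $0\le j\le J_\epsilon$, the interval $[2^j\epsilon,2^{j+1}\epsilon)$ contains one grid value. By Step 1, this value is not probed after the first round with $k\ge\tau(2^{j-1}\epsilon)$. That round has $k<2\tau(2^{j-1}\epsilon)$, so the probes at this value have total weight at most $8\tau(2^{j-1}\epsilon)$.

By (14), the counted probes with $\Delta<\epsilon$ have total weight at most
$$2\sum_{i\ge0}2^{-i}\bar k\,\big(2+\omega(i+1)\big)=8(1+\omega)\bar k\le16(1+\omega)\tau(\epsilon/2).$$
The total weight is therefore at most $8\mathcal T$. A probe makes at most $5(k+2)\le15k$ FOO calls and $5km_k$ LMO calls. Initialization adds two FOO calls and one LMO call. ∎

### A.4 Proofs of Corollaries 4 and 5

Let $\mathcal K_0(\delta)=(MD^{1+\nu}/\delta)^{2/(1+3\nu)}$. By (4), $\mathcal K_0(\delta)\ge1$ for $\delta\le\Delta_0$. Doubling $\delta$ divides $\mathcal K_0$ and $\mathcal N$ by factors in $[\sqrt2,4]$. Consequently,
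$$\sum_{j=0}^{J_\epsilon}\big(1+\mathcal K_0(2^{j-1}\epsilon)\big)=O(\mathcal K_0(\epsilon)),\qquad\sum_{j=0}^{J_\epsilon}\mathcal N(2^{j-1}\epsilon)=O(\mathcal N(\epsilon)).\tag{15}$$

*Corollary 4.* We have $km_k\ge k^{(1+3\nu)/(1+\nu)}$ and $\mathcal N=\mathcal K_0^{(1+3\nu)/(1+\nu)}$. Hence $\tau=1+2304\,\mathcal K_0$ is admissible. By (15), $\mathcal T=O(\mathcal K_0(\epsilon))$. Also $m_{\bar k}=O(\mathcal K_0(\epsilon)^{2\nu/(1+\nu)})$, and Theorem 3 gives both bounds. ∎

*Corollary 5.* Take
$$\tau(\delta)=1+64\big(MD_0^{1+\nu}/\delta\big)^{2/(1+3\nu)}+2304\,\mathcal N(\delta)/m.$$
If $h(x)\ge\Delta$, then $X^*\subset S$, and Proposition 1 shows that the call accepts. Thus a false probe implies $h(x)<\Delta$, which strengthens Lemma 2(i).

If $k\ge\tau(\Delta)$, then (5) and $\|z_k-c\|\le D_0$ give $f(y_k)+\Gamma\le\ell+\Delta/4$ for every accepted call. The proof of Lemma 2(ii) therefore applies.

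In the proof of Theorem 3, counted probes now have $\Delta\ge\epsilon/2$, so (14) holds with $\omega=0$. Steps 1 and 3 are unchanged. Summing the geometric series in $\mathcal T$ gives the result. ∎

### A.5 Proofs of Theorem 6 and Corollary 7

Take $\tau=1+64\,\mathcal K+2304\,\mathcal N/m$. It is nonincreasing because $r\ge1+\nu$, and it satisfies (8). Condition (9) gives $\operatorname{dist}(x,X^*)\le R(h(x))$. Together with $64^{(1+3\nu)/2}\ge8$, this proves (7).

Since $\mathcal K(\delta/2)\le4\mathcal K(\delta)$, (15) gives $\mathcal T=O(K_\epsilon+\mathcal N(\epsilon)/m)$. Theorem 3 yields the two counts.

From $\mathcal K\le\mathcal K_0$ and (15), we get $K_\epsilon=O(\mathcal K_0(\epsilon))=O(\mathcal N(\epsilon))$. For $\mu>0$,
$$\mathcal K(\delta)\le\big(M\mu^{-(1+\nu)/r}\big)^{2/(1+3\nu)}\delta^{-\beta},\qquad\beta=\frac{2(r-1-\nu)}{r(1+3\nu)}\ge\frac{r-1-\nu}{2r}.$$
If $r>1+\nu$, then $\sum_{j\ge0}2^{-j\beta}=O(r/(r-1-\nu))$. If $r=1+\nu$, then all $J_\epsilon+1$ terms have the same bound. This proves (10). ∎

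For Corollary 7, put $\chi=1+\sqrt{L/\mu}$. By Theorem 6, accuracy $\epsilon<\Delta_0$ takes at most
$$\frac C2\Big(\chi\log\frac{2\Delta_0}\epsilon+\frac{LD^2}{m\epsilon}\Big)$$
FOO calls, for an absolute constant $C$. Let $\epsilon$ be the bound stated in the corollary. If $\epsilon<\Delta_0$, the displayed quantity is at most $t$. Otherwise (4) applies. ∎

### A.6 Proof of Proposition 8

Let $d=4(N+1)$. Let $P$ be the simplex with vertices $De_i/\sqrt2$, for orthonormal vectors $e_1,\dots,e_d$ chosen below. Its barycenter $\bar v$ has norm $s=D/\sqrt{2d}$. Set $x_0=De_1/\sqrt2$ and
$$f(x)=\frac{M}{2(1+\nu)}\big(\|x\|-\sqrt2\,s\big)_+^{1+\nu}.$$
Let $g$ be $x$ minus its projection onto the ball of radius $\sqrt2s$ about the origin. Then $\nabla f(x)=\frac M2\|g\|^{\nu-1}g$, read as zero when $g=0$. The map $x\mapsto g$ is nonexpansive, and $g\mapsto\|g\|^{\nu-1}g$ is $\nu$-Hölder with constant $2^{1-\nu}$. Thus (3) holds.

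For $x\in P$ we have $\|x\|^2=s^2+\|x-\bar v\|^2$. So $f^*=0$, and $X^*$ consists of the points of $P$ within distance $s$ of $\bar v$. For $x\in P\setminus X^*$, concavity of $t\mapsto\sqrt{t^2-s^2}$ gives
$$\operatorname{dist}(x,X^*)\le\sqrt{\|x\|^2-s^2}-s\le\sqrt2\,\big(\|x\|-\sqrt2s\big).\tag{16}$$
Hence $h(x)\ge\frac M8\operatorname{dist}(x,X^*)^{1+\nu}$, which implies (9).

The function $f$ does not depend on the $e_i$. At LMO call $t$, choose $e_{t+1}$ orthogonal to $e_1,\dots,e_t$ and to all queries and candidates so far, including the current query. Return the best of the first $t+1$ vertices. Choose the remaining $e_i$ in the same way at the end. Each answer is valid, because all later vertices tie with vertex $t+1$.

Every feasible candidate lies in the hull of the first $N+1$ vertices, so its norm is at least $2s$. Since $(2-\sqrt2)s\ge D/(5\sqrt{N+1})$, the bound follows. ∎

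### A.7 Proof of Theorem 9

The proof uses tridiagonal quadratics and adaptively chosen rotations, both standard tools (Nemirovski and Yudin, 1983; Nesterov, 2018; Carmon et al., 2020). In our instance, every LMO call opens a new chain of coordinates. The curvature at the end of that chain stays hidden until $T$ further FOO calls have been made.

Put $t_s=4^{T+1}(41B)^s$ for $0\le s\le J$, and $d=2t_J$. Then $\epsilon_1=1/(20d)$.

*Step 1: two chains.* For $\zeta=(\zeta_0,\dots,\zeta_T)$, define
$$\tilde Q(\zeta)=\zeta_0^2+\sum_{i=0}^{T-1}(\zeta_{i+1}-2\zeta_i)^2,\qquad Q(\zeta)=\tilde Q(\zeta)+4\zeta_T^2.$$
Let $Z$ be the shift $\zeta\mapsto(\zeta_1,\dots,\zeta_T,0)$. Then $Q(\zeta)=\zeta_0^2+\|(2I-Z)\zeta\|^2$ and $\tilde Q(\zeta)=\|(I-2Z^\top)\zeta\|^2$. Using $\|Z\|\le1$ and $(I-2Z^\top)^{-1}=\sum_{l=0}^T(2Z^\top)^l$, we get
$$\zeta_0^2+\|\zeta\|^2\le Q(\zeta)\le10\|\zeta\|^2,\qquad\tilde Q(\zeta)\ge4^{-T-1}\|\zeta\|^2.\tag{17}$$
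Let $\zeta^*$ minimize $Q$ subject to $\zeta_0=1$, and put $\sigma=Q(\zeta^*)$. Then $Q(\zeta)\ge\sigma\zeta_0^2$ for all $\zeta$. Since $Q(1,0,\dots,0)=5$, (17) gives $2\le\sigma\le5$ and $\sum_{i\ge1}(\zeta_i^*)^2\le3$. In contrast, $\tilde\zeta=(1,2,\dots,2^T)$ has $\tilde Q(\tilde\zeta)=1$.

*Step 2: the feasible set.* In $\mathbb R^d$, let $\theta_j=1/\sqrt{j(j+1)}$ and
$$\theta=(\theta_1,\dots,\theta_d),\qquad v_j=\big(\theta_1,\dots,\theta_{j-1},(j+1)\theta_j,0,\dots,0\big).$$
From $\sum_{j\le t}\theta_j^2=1-\frac1{t+1}$, we obtain $\|v_j\|^2=2$ and $\langle\theta,v_j\rangle=1$.

Consider arrays $\xi$ with rows $\xi^1,\dots,\xi^d\in\mathbb R^{T+1}$. Call $(\xi_0^j)_{j\le d}$ the *head* and the vector of all other entries the *tail*. Let $P_0$ consist of the arrays with head in $\operatorname{conv}\{v_1,\dots,v_d,\theta\}$ and tail of norm at most $2$. Its diameter is at most $2\sqrt6<5$. Define
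$$f_0(\xi)=\frac1{20}\sum_{j=1}^dQ(\xi^j).$$
The starting point has head $v_1$ and tail $0$, and its value is $1/2$. For the head, the LMO returns the first minimizer in the list $v_1,\dots,v_d,\theta$. For the tail, it returns $-2w_{\rm tail}/\|w_{\rm tail}\|$, or $0$ if $w_{\rm tail}=0$.

Declare coordinates *revealed* by the following rules.

- Initially, only $\xi_0^1$ is revealed.
- LMO call number $t$ reveals $\xi_0^{t+1}$.
- Each FOO call reveals the next coordinate, if any, of every row that already has a revealed coordinate.

If a query is supported on the revealed coordinates, then its answer is supported on the updated revealed set. For the FOO, this holds because $Q$ is tridiagonal. For the LMO, it holds because $v_{t+1},\dots,v_d,\theta$ share their first $t$ entries.

*Step 3: rotation.* Let $H=t_J+JT$ and $n=d(T+1)+2H+1$. For an $n\times d(T+1)$ matrix $U$ with orthonormal columns, set
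$$P=UP_0,\qquad f(x)=f_0(U^\top x)+\frac1{20}\|x-UU^\top x\|^2.$$
Map the starting point by $U$, and answer an LMO query $w$ by $U\,\mathrm{LMO}_{P_0}(U^\top w)$. By (17), this instance is normalized and has $\mu\ge1/10$.

Follow the method until it has made $t_J$ LMO calls or $JT$ FOO calls. When a coordinate is revealed, choose its column orthogonal to all earlier columns and to all queries and candidates so far, including the current query. Choose the remaining columns in the same way at the end. The value of $n$ leaves room for these choices.

Every query or candidate $y$ then has $U^\top y$ supported on coordinates already revealed. By Step 2, each answer depends only on columns already chosen, so the construction is consistent.

At most $t_J+1<d$ head coordinates are revealed. The head of a feasible candidate therefore has last entry zero and lies in $\operatorname{conv}\{v_1,\dots,v_{d-1}\}$. Its inner product with $\theta$ is $1$, so its norm is at least $1$. Hence
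$$f\ge\sigma/20\quad\text{at every feasible candidate of this run.}\tag{18}$$
The array with rows $\theta_j\zeta^*$ is feasible and has value $\frac\sigma{20}(1-\frac1{d+1})$. Every feasible candidate thus has gap at least $\frac1{10(d+1)}>\epsilon_1$. If the run ends with $JT$ FOO calls, the theorem is proved.

*Step 4: excluding the other case.* Suppose that the run makes $t_J$ LMO calls and fewer than $JT$ FOO calls. For some $s<J$, fewer than $T$ FOO calls occur between LMO calls $t_s$ and $t_{s+1}$. Up to LMO call $t_{s+1}$, no coordinate $\xi_T^j$ with $j>t_s$ is then revealed.

Define $\tilde f$ by replacing $Q$ with $\tilde Q$ in the rows $j>t_s$, keeping $U$ and $P$. By (17), this instance is normalized, with strong convexity constant $\tilde\mu\ge4^{-T-1}/10$.

The difference $f-\tilde f=\frac15\sum_{j>t_s}(\xi_T^j)^2$, where $\xi=U^\top x$, vanishes together with its gradient at all queries and candidates up to LMO call $t_{s+1}$. Until that call, the method behaves identically on $\tilde f$, and (18) holds for $\tilde f$.

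Now take the array with rows $\theta_j\zeta^*$ for $j\le t_s$ and $\theta_j\tilde\zeta$ for $j>t_s$. Its head is $\theta$, and its tail has squared norm at most $3+4^{T+1}/t_s\le4$. It is therefore feasible, and
$$\min_P\tilde f\le\frac1{20}\Big(\sigma\Big(1-\frac1{t_s+1}\Big)+\frac1{t_s+1}\Big)\le\frac\sigma{20}-\frac1{20(t_s+1)}.$$
Let $\epsilon=1/(40t_s)$, which lies in $[\epsilon_1,\tilde\mu]$. No candidate before LMO call $t_{s+1}$ is feasible and $\epsilon$-optimal for $\tilde f$. Thus
$$\mathsf N(\epsilon)\ge t_{s+1}=41Bt_s>B/\epsilon,$$
contrary to the hypothesis. ∎

### A.8 Proof of Proposition 10

Let $\varphi$ and $P_1$ be the function and simplex of Appendix A.6 with $\nu=0$, $M=2$, and $D=1$. Let $P$ be the product of $P_1$ and the unit ball of a second space of sufficiently high dimension. Start at the first vertex of $P_1$ and the center of the ball.

For a matrix $U$ with orthonormal columns $u_1,\dots,u_{K+1}$ in the second space, define
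$$f(x,y)=\varphi(x)+\|(U^\top y)_+\|,\qquad\tilde f(x,y)=\varphi(x)+\max_{\lambda\ge0,\ \|\lambda\|=1}\langle\lambda,U^\top y\rangle.$$
Both functions are convex and $\sqrt2$-Lipschitz, and $\operatorname{diam}P\le\sqrt5$. Thus $M=D=3$ is valid.

The projection of $y$ onto the cone $\{U^\top y\le0\}$ stays in the unit ball and lies at distance $\|(U^\top y)_+\|$ from $y$. Together with (16), this shows that $f$ satisfies (9) with $r=1$ and $\mu=1/\sqrt2$.

Follow the method until it has made $K$ FOO calls or $N$ LMO calls, choosing the vertices of $P_1$ as in Appendix A.6. At FOO call $t$, choose $u_t$ orthogonal to the earlier columns and to the $y$-parts of all queries and candidates so far. Choose the remaining columns in the same way at the end.

At each FOO query, $U^\top y$ has a zero entry, so $f=\tilde f$ there. If $(U^\top y)_+\ne0$, return the common gradient in $y$. Otherwise return the first $u_i$ orthogonal to $y$, which is a subgradient in $y$ of both functions. The two runs are then identical.

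If the run ends with $K$ FOO calls, all feasible candidates have $f-f^*\ge\varphi\ge1/(5\sqrt{N+1})$. This is the first alternative.

Otherwise it ends with $N$ LMO calls. Every candidate has $\langle u_{K+1},y\rangle=0$, and hence $\tilde f\ge0$. The point $y=-U\mathbf 1/\sqrt{K+1}$ shows that $\min_P\tilde f\le-1/\sqrt{K+1}$. This is the second alternative. ∎
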